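\documentclass[amsmath,amssymb,aps,pre,onecolumn]{revtex4-1}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Li}{\mathrm{Li}}

\begin{document}

\title{Kinetics and flux fluctuations of jammed channel bundles:\\
exact high-intensity solution for arbitrary capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N_c\ge2$ coupled channels that share a Poisson stream of particles. A channel is blocked
for a fixed time whenever it holds $N$ particles. We solve this non-Markovian model for every $N$ and
$N_c$ in the limit of high intensity, the other parameters being fixed. The release times then behave
as Brownian particles on a ring, and a collision pushes \emph{both} partners forward, in the ratio
$N-1:N+1$. This dynamics is integrable. It corresponds formally to a dilute exclusion process whose
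hopping rates have the negative ratio $q=-(N-1)/(N+1)$. We obtain the leading order of every
long-time cumulant of the output, with a closed formula for the variance. If $N_c$ is subsequently
sent to infinity at fixed $N$, the cumulants follow the Derrida--Lebowitz law of the
Kardar--Parisi--Zhang class. The limiting variance crosses over to a different regime when $N$ is of
order $\sqrt{N_c}$.
\end{abstract}
\maketitle

\section{Introduction}

In a filter, a membrane or a communication network, a flow is divided among parallel channels that
stop working when they are overloaded. Gabrielli, Talbot and Viot \cite{GTV} proposed a minimal
description of one such channel. Particles arrive at random and cross in a fixed time, and the
simultaneous presence of $N$ of them causes a blockage. They treated $N=2$, and the case $N=3$ was
solved in Ref.~\cite{BTVAG}. Markovian versions, with exponentially distributed transit and blockage
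times, were studied in Refs.~\cite{PRVT,BPTV18}.

Barr\'e, Page, Talbot and Viot \cite{BPTV} assembled $N_c$ of these channels into a bundle in which a
blockage lasts for a fixed time $\tau_b$ and the total intensity $\Lambda$ is shared by the open
channels. For $N=1$ they recovered Erlang's stationary law. They obtained the time dependence for
$N=1$, $N_c=2$, and found a slow, oscillating relaxation. They regarded bundles with $N>1$ as out of
reach of exact methods and simulated them. At high intensity the simulations show a jammed state,
whose output consists of released particles and approaches $NN_c/\tau_b$. The kinetics and the
fluctuations of this state were not determined.

Here we determine both, for all $N\ge1$ and $N_c\ge2$, in the limit $\Lambda\to\infty$ with the other
parameters fixed. A jammed channel is a slightly noisy clock, and two clocks interact when they are
open together and have to share the stream. We prove that, for initial phases with a bounded density,
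the phases converge to colliding Brownian particles on a ring. The collision rule is that of a dilute
asymmetric simple exclusion process (ASEP) with forward rate $(1+N)/2$ and backward rate $(1-N)/2$.
For $N=1$ this is total asymmetry. For $N>1$ the backward rate is negative, so that no exclusion
process has this limit, but the Bethe ansatz still applies. We use it to obtain all the long-time
cumulants of the output of the bundle to leading order in $1/\Lambda$. Letting $N_c\to\infty$
afterwards gives Kardar--Parisi--Zhang (KPZ) statistics at every fixed capacity.

Brownian particles with asymmetric collisions have been studied, for nonnegative rates, by Karatzas,
Pal and Shkolnikov \cite{KPS} and by Sasamoto and Spohn \cite{SS}, who solved them on the line. For
the ASEP on a ring \cite{GS}, the variance of the current is due to Derrida and Mallick \cite{DM} and
its scaling law to Derrida and Lebowitz \cite{DL} and to Lee and Kim \cite{LK}. The higher cumulants
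follow from the functional Bethe ansatz of Prolhac and Mallick \cite{PM,Prolhac}; see also
Ref.~\cite{GLMV}. Our Eqs.~(\ref{eq:W}) and (\ref{eq:K2}) are dilute forms of their formulas, taken
at a negative ratio of rates, and Sec.~\ref{sec:bethe} adapts their method. Our contribution is to
show that these formulas govern the bundle, to find the ratio, and to prove the passage to the limit.
Rigorous work on KPZ behavior on a ring, such as Refs.~\cite{BL,SchmidSly}, uses determinantal
formulas or last-passage percolation. We know of neither structure for $N>1$, and we use an invariant
measure and energy estimates instead.

Section~\ref{sec:model} defines the model, states the results and analyzes one cycle of the bundle.
The Brownian limit is proved in Sec.~\ref{sec:kinetics} and the formula for the cumulants in
Sec.~\ref{sec:fluct}. Section~\ref{sec:large} treats large bundles and compares coupled with
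uncoupled channels, and Sec.~\ref{sec:disc} discusses what remains open. Two estimates are proved in
the appendices.

\section{Bundle model}\label{sec:model}

Particles arrive according to a Poisson process of intensity $\Lambda$. Each is sent to a channel
chosen uniformly among the open ones, and it is rejected if there is none. It leaves after a time
$\tau$ unless its channel has been blocked in the meantime. A channel that holds $N$ particles is
blocked for a time $\tau_b$, after which it releases them and is open again. The bundle is
\emph{closed} when all its channels are blocked, and the instant at which it ceases to be closed is a
\emph{reopening}.

We assume $0<\tau\le\tau_b$, $N\ge1$ and $N_c\ge2$, and write
\begin{equation}
c=N_c,\qquad a=\Lambda\tau_b,\qquad L=a+N,\qquad q=-\frac{N-1}{N+1}.
\end{equation}
Except in Sec.~\ref{sec:large}, constants $C$ and symbols $O(\cdot)$ may depend on $N$, $c$ and
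$\tau/\tau_b$. They never depend on $a$, which is taken large.

\subsection{Main results}

Start the bundle at a reopening, and let $0=r_1<r_2<\cdots$ be the release times of all the channels,
in chronological order. The \emph{phases} are
\begin{equation}\label{eq:phases}
x_i(t)=\frac{\Lambda r_{i+cm}}{L}-m,\qquad m=\lfloor L^2t/N\rfloor,\qquad 1\le i\le c .
\end{equation}
One unit of $t$ thus corresponds to a physical time close to $\Lambda^2\tau_b^3/N$. We put
$x_{i+c}=x_i+1$ and $\mathcal A=\{x_1\le\dots\le x_c\le x_1+1\}$.

\begin{theorem}\label{th:diff}
Suppose that $(r_2,\dots,r_c)/\tau_b$ has a bounded density that does not depend on $\Lambda$. As
$\Lambda\to\infty$ with $N,c,\tau,\tau_b$ fixed, the process $x(t)$ converges in law to the reflected
Brownian motion in $\mathcal A$ given by
\begin{equation}\label{eq:sde}
x_i(t)=x_i(0)+B_i(t)+\frac{N+1}{2}\,\ell_{i-1}(t)+\frac{N-1}{2}\,\ell_i(t).
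\end{equation}
The $B_i$ are independent standard Brownian motions and $\ell_0=\ell_c$. Each $\ell_i$ is continuous
and nondecreasing, starts at zero, and increases only when $x_i=x_{i+1}$.
\end{theorem}

To describe the fluctuations, let $W(v)=\sum_nW_nv^n$ denote a continuous function on the circle
$|v|=1$, and set
\begin{equation}
\phi(v)=v^{-c}e^{c(v-1)},\qquad \mathcal KW(v)=\sum_{n\ne0}\frac{q^{|n|}}{1-q^{|n|}}W_nv^n .
\end{equation}
We have $|\phi|\le1$, and $\sup|\mathcal KW|$ is at most $C_N$ times the mean of $|W|$, where $C_N$
depends only on $N$. There is therefore a $\zeta_0>0$, depending only on $N$, such that for
$|\zeta|<\zeta_0$ the right-hand side of
\begin{equation}\label{eq:W}
W=-\ln\left(1-\zeta\,\phi\,e^{\mathcal KW}\right)
\end{equation}
is a contraction of the set $\{|W|\le|\phi|\}$ in the uniform norm. Its fixed point is analytic in
$\zeta$. Since $W_0=\zeta\phi_0+O(\zeta^2)$ and $\phi_0>0$, the relations
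\begin{equation}\label{eq:E}
s=W_0,\qquad E=Nc^2\,W_{-2}
\end{equation}
define an analytic function $E(s)$ near $s=0$.

Let $M(t)$ be the number of particles that have left the bundle by the physical time $t$. Let $J_n$
be the limit, as $t\to\infty$, of its $n$th cumulant divided by $t$. In particular $J_1$ is the
stationary flux.

\begin{theorem}\label{th:cum}
The limits $J_n$ exist and do not depend on the initial state. For each $n\ge1$, as
$\Lambda\to\infty$ with $N,c,\tau,\tau_b$ fixed,
\begin{equation}\label{eq:Jn}
J_n=\frac{Nc}{\tau_b+N/\Lambda}\,\delta_{n,1}+\frac{K_n+O(a^{-1/2})}{\Lambda^2\tau_b^3},
\qquad K_n=N(-N)^nE^{(n)}(0).
\end{equation}
The first two coefficients are $K_1=-N^3c(c-1)$ and
\begin{equation}\label{eq:K2}
K_2=2N^4\sum_{n=1}^{c}n^2\,\frac{1+q^n}{1-q^n}\,\frac{(c!)^2}{(c+n)!\,(c-n)!}.
\end{equation}
\end{theorem}

The last result concerns these coefficients, so the limit $\Lambda\to\infty$ has already been taken.
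Let $\Li_\alpha(\zeta)=\sum_{m\ge1}\zeta^m/m^\alpha$. The Derrida--Lebowitz function $\mathsf G$ is
defined near the origin by $\mathsf G(-\Li_{3/2}(\zeta))=-\Li_{5/2}(\zeta)$.

\begin{theorem}\label{th:kpz}
(a) For fixed $N\ge1$ and $n\ge2$,
\begin{equation}\label{eq:DL}
\lim_{c\to\infty}\frac{K_n}{N^{n+2}c^{(n+1)/2}}=(2\pi)^{(n-1)/2}\,\mathsf G^{(n)}(0).
\end{equation}
(b) If $c\to\infty$ and $N/\sqrt c\to\nu\in[0,\infty]$, then
\begin{equation}\label{eq:cross}
K_2\sim\begin{cases}
\frac{\sqrt\pi}{2}N^4c^{3/2}, & \nu=0,\\[3pt]
2N^4c^{3/2}\int_0^\infty z^2e^{-z^2}\coth(2z/\nu)\,dz, & 0<\nu<\infty,\\[3pt]
\frac12N^5c, & \nu=\infty .
\end{cases}
\end{equation}
\end{theorem}

\subsection{Recurrence cycle}\label{sec:cycle}

Until the end of Sec.~\ref{sec:fluct} the unit of time is $1/\Lambda$. Then $\tau_b=a$, and $\tau$ is
a fixed fraction of $a$. If $b_1<b_2<\cdots$ are the blockage times that follow the initial
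reopening, we have $r_{i+c}=b_i+a$.

A \emph{cycle} runs from one reopening to the next. It starts with an open period of length $T_o$,
has total length $T\le T_o+a$, and admits $\Delta A$ particles. At its start the pending releases are
$r_j<\dots<r_{j+c-1}$ for some $j$, and $r_j$ is the present time. Their gaps are
\begin{equation}
u_i=r_{i+1}-r_i\quad(j\le i\le j+c-2),\qquad u_{j+c-1}=r_j+a-r_{j+c-1},\qquad y_i=u_i/a .
\end{equation}
We read the indices of $u$ and $y$, and the pointer $j$, modulo $c$. The states $Z=(y,j)$ at
successive reopenings form a Markov chain on $\Sigma\times\mathbb Z_c$, where $\Sigma$ is the simplex
$\{y_i\ge0,\ \sum_iy_i=1\}$. We denote the uniform probability on this space by $\mu$, and the state
that follows $Z$ by $Z'$.

At a reopening we define the phases by $x_i=r_i/L$ for the pending indices, together with
$x_{i+c}=x_i+1$. Up to a common translation they are functions of $Z$, and
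$x_{i+1}-x_i=y_i+O(1/a)$.

Call a cycle \emph{regular} if $T_o<\tau$. In a regular cycle no particle completes a transit. Some
number $k\le c$ of channels open, and each of them is blocked again after receiving exactly $N$
particles. The pointer advances by $k$, and
\begin{equation}\label{eq:step}
x\to x+\xi/L,\qquad \xi_i=b_i-r_i-N\quad(j\le i<j+k),
\end{equation}
the other components of $\xi$ (indices modulo $c$) being zero. We put $\xi=0$ for an irregular cycle.
Let $\Gamma_n$ be the time from the start of the cycle to the $n$th arrival. Then
$|\xi_i|\le N+\Gamma_{Nc}$, and an irregular cycle requires $\Gamma_{Nc}\ge\tau$. We shall repeatedly
use the bound
\begin{equation}\label{eq:gamma}
\Ex\left[(1+\Gamma_{Nc})^4;\ \Gamma_{Nc}\ge u\right]\le Ce^{-u/2}.
\end{equation}

We compare the model with a \emph{reference bundle} in which particles leave only by release. The two
have the same regular cycles. The reference bundle is a closed queueing network with a
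processor-sharing station, so it has a product-form stationary law \cite{BCMP,Kelly}. This can be
checked directly. Describe an open channel by its content and a blocked channel by its remaining
time, and give the density $o!$ to every state with $o$ open channels. If $o\ge1$, such a state loses
weight at the rate $o!$ through arrivals. Each open channel supplies the gain $(o-1)!$, through an
arrival if it is occupied and through a release if it is empty. A state in which one channel has just
been blocked receives the flux $(o+1)!/(o+1)=o!$. The density is therefore stationary.

The closed states have constant density and move at unit speed, so the stationary flux through the
reopening states is uniform. The dynamics also commutes with a cyclic shift of the indices. Hence
\emph{the transition operator $P$ of the reference chain preserves $\mu$}.

\subsection{Encounter of two channels}

The value of $q$ comes from the following calculation.

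\begin{lemma}\label{lem:two}
There are functions $h_1,h_2$ with $|h_i(u)|\le Ce^{-u/2}$ and
\begin{equation}\label{eq:h}
\int_0^\infty h_1(u)\,du=\frac{N(N-1)}2,\qquad \int_0^\infty h_2(u)\,du=\frac{N(N+1)}2,
\end{equation}
such that
\begin{align}
\Ex_Z\,\xi_i&=\delta_{i,j}h_1(u_j)+\delta_{i,j+1}h_2(u_j)+O\big(e^{-(u_j+u_{j+1})/2}+e^{-\tau/2}\big),\label{eq:m1}\\
\Ex_Z\,\xi_i\xi_l&=N\delta_{i,j}\delta_{l,j}+O\big(e^{-u_j/2}+e^{-\tau/2}\big).\label{eq:m2}
\end{align}
\end{lemma}

\emph{Proof.} If $\Gamma_{Nc}<\min(u_j,\tau)$, then $k=1$ and $\xi_j=\Gamma_N-N$, a variable of mean
zero and variance $N$. With Eq.~(\ref{eq:gamma}) this gives Eq.~(\ref{eq:m2}).

If $\Gamma_{Nc}<\min(u_j+u_{j+1},\tau)$, at most two channels take part in the cycle. This gives
Eq.~(\ref{eq:m1}), where $h_1(u)$ and $h_2(u)$ are the mean displacements for two channels alone,
without transit, released once each at the times $0$ and $u$. The bound on $h_i$ again follows from
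Eq.~(\ref{eq:gamma}).

The second channel takes part if $\Gamma_N>u$, and the second blockage then occurs at $\Gamma_{2N}$.
Thus
\begin{equation}
h_2(u)=\Ex[\Gamma_{2N}-u-N;\ \Gamma_N>u]=\Ex(\Gamma_N-u)_+,
\end{equation}
whose integral is $\Ex\Gamma_N^2/2=N(N+1)/2$.

Let $m$ be the content of the other channel at the first blockage. This blockage is caused by arrival
number $N+m$, so $h_1(u)=\Ex\,m$ by optional stopping. At time $u$ the first channel is still open
and holds $l<N$ particles with probability $e^{-u}u^l/l!$, whose integral over $u$ is one. Hence
$\int h_1=\sum_{l=0}^{N-1}\Ex_{(l,0)}m$. Here the two contents start at $(l,0)$, and each step
increases one of them, chosen with probability $1/2$, until the walk leaves $\{0,\dots,N-1\}^2$.

By symmetry we may instead start a mass $1/2$ at each $(l,0)$ and a mass $1/2$ at each $(0,l)$. By
induction on the sum of the coordinates, every site of the square is then visited by a total mass of
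one. A mass $1/2$ therefore leaves through each of $(N,m)$ and $(m,N)$, for $0\le m<N$. It follows
that $\int h_1=\sum_{m<N}m=N(N-1)/2$. \hfill$\square$

\subsection{Boundary layers}

Encounters take place in layers of width $1/a$ along the faces of $\Sigma$. We now show that only the
integrals (\ref{eq:h}) matter there, and that encounters of three or more channels are negligible.

Write $\langle f,g\rangle=\int fg\,d\mu$, without complex conjugation, and let $\|\cdot\|$ be the norm
of $L^2(\mu)$. For the stationary reference chain define
\begin{equation}
\mathcal D(f)=\tfrac12\Ex|f(Z')-f(Z)|^2=\mathrm{Re}\langle\bar f,(1-P)f\rangle,\qquad
\|f\|_+^2=\|f\|^2+L^2\mathcal D(f),\qquad
\|\varphi\|_-=\sup_f\frac{|\langle f,\varphi\rangle|}{\|f\|_+}.
\end{equation}

\begin{lemma}\label{lem:reg}
For every $f\in L^2(\mu)$ there is a function $\tilde f(y)\in H^1(\Sigma)$, independent of the pointer,
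such that
\begin{equation}
a\|f-\tilde f\|+\|\nabla\tilde f\|\le Ca\,\mathcal D(f)^{1/2}.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:reg}. We need four consequences. First, the Poincar\'e inequality
on $\Sigma$ gives
\begin{equation}\label{eq:poinc}
\|f\|_+^2\le CL^2\mathcal D(f)\qquad\text{if }\langle f,1\rangle=0 .
\end{equation}

Second, by the trace inequality the integral of $|\tilde f|^2$ over any slice $\{y_i=z\}$ with
$z\le1/2$ is at most $C\|f\|_+^2$. Since $\|f-\tilde f\|\le C\|f\|_+/a$, we obtain
\begin{equation}\label{eq:trace}
a\int|f|^2e^{-u_j/2}\,d\mu\le C\|f\|_+^2 .
\end{equation}

Third, put
\begin{equation}
\rho=a^{-1}+(1+u_j)e^{-u_j/2}+a\,e^{-(u_j+u_{j+1})/2}.
\end{equation}
Then
\begin{equation}\label{eq:rho}
|\varphi|\le\rho\quad\Longrightarrow\quad\|\varphi\|_-\le Ca^{-1/2}.
\end{equation}
Indeed, the first two terms of $\rho$ have $L^2$ norm $O(a^{-1/2})$. For the third we use the
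Cauchy--Schwarz inequality, Eq.~(\ref{eq:trace}), and $a\int e^{-u_j/2-u_{j+1}}d\mu=O(1/a)$. This last
bound holds for $c\ge3$ because two of the $y_i$ have a bounded joint density, and for $c=2$ because
$u_1+u_2=a$.

Finally, let $\chi$ be a $C^1$ function on $\Sigma$, let $|h(u)|\le Ce^{-u/2}$ and let
$1\le\kappa\le a$. Then
\begin{equation}\label{eq:layer}
\big\langle f,\ \delta_{i,j}\,\kappa h(\kappa y_i)\,\chi\big\rangle
=\Psi(0)\int_0^\infty h(u)\,du+O(\kappa^{-1/2})\,\|\chi\|_{C^1}\|f\|_+ ,
\end{equation}
where $\Psi$ is the density of $y_i$ under the measure $\delta_{i,j}\tilde f\chi\,d\mu$. Note that
$\Psi$ depends on neither $h$ nor $\kappa$. To prove this, observe that replacing $f$ by $\tilde f$
costs $O(\kappa^{1/2}/a)$, and that the region $y_i>1/2$ contributes an amount exponentially small in
$\kappa$. The slices are homothetic, so the norm of $\Psi$ in $H^1[0,1/2]$ is at most
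$C\|\chi\|_{C^1}\|f\|_+$. Thus $|\Psi(z)-\Psi(0)|\le C\sqrt z\,\|\chi\|_{C^1}\|f\|_+$, and integration
against $\kappa h(\kappa z)$ gives Eq.~(\ref{eq:layer}).

\section{Kinetics at high intensity}\label{sec:kinetics}

We prove Theorem~\ref{th:diff}. With probability tending to one the first $O(L^2)$ cycles are all
regular, so we may work with the reference chain $Z_0,Z_1,\dots$. Its initial law has a bounded
density with respect to $\mu$. Any quantity that tends to zero in probability for the stationary
chain therefore does so for our initial law as well.

We use an inequality of Kipnis--Varadhan type \cite{KV,SVY}. For the stationary chain, a real function
$\varphi$ and a fixed $t_0$,
\begin{equation}\label{eq:KV}
\Ex\max_{n\le t_0L^2}\Big|L^{-2}\sum_{m<n}\varphi(Z_m)\Big|^2\le C_{t_0}\|\varphi\|_-^2 .
\end{equation}
To see this, solve $f+L^2[1-(P+P^*)/2]f=\varphi$, which gives $\|f\|_+\le\|\varphi\|_-$. The term $f$
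contributes at most $t_0^2\|f\|^2$. For the remaining terms write
\begin{equation}
(f-Pf)(Z_m)+(f-P^*f)(Z_{m+1})=[f(Z_{m+1})-Pf(Z_m)]+[f(Z_m)-P^*f(Z_{m+1})].
\end{equation}
The brackets are the increments of a forward and a backward martingale, with variances at most
$2\mathcal D(f)$, and Doob's inequality applies. The shift of index leaves two boundary terms
$(f-P^*f)(Z_n)$. Their maximal square is bounded by the sum of the squares over $n$, whose mean is at
most $2(t_0L^2+1)\mathcal D(f)$. This proves Eq.~(\ref{eq:KV}).

By Eq.~(\ref{eq:step}), the phases after $n=\lfloor cL^2t/N\rfloor$ cycles are
\begin{equation}
x_i=x_i(0)+B_i^a(t)+L^{-2}\sum_{m<n}L\,\Ex_{Z_m}\xi_i ,
\end{equation}
where $B^a$ is a martingale. Since $\int e^{-u_j/2}d\mu=O(1/a)$, the mean number of these cycles with
$k>1$ is $O(L)$. In all the others the pointer advances by one. Each value of the pointer therefore
occurs $L^2t/N+O(L)$ times, in probability and locally uniformly in $t$. By
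Eqs.~(\ref{eq:m1}) and (\ref{eq:m2}), the predictable covariance of $B^a$ tends to $t$ times the
identity. The fourth moments of $\xi$ are bounded, so the martingale central limit theorem
\cite[Theorem 7.1.4]{EK} shows that $B^a$ tends to a standard Brownian motion.

To treat the drift, let
\begin{equation}
\lambda_i(Z)=Na\,\delta_{i,j}\mathbf 1_{\{u_i<1\}},\qquad \ell_i^a(t)=L^{-2}\sum_{m<n}\lambda_i(Z_m).
\end{equation}
Lemma~\ref{lem:two} and Eqs.~(\ref{eq:rho}) and (\ref{eq:layer}) give
\begin{equation}
\Big\|L\,\Ex_Z\xi_i-\frac{N+1}2\lambda_{i-1}-\frac{N-1}2\lambda_i\Big\|_-=O(a^{-1/2}).
\end{equation}
By Eq.~(\ref{eq:KV}), Eq.~(\ref{eq:sde}) holds for $B^a$ and $\ell^a$, up to an error that tends to
zero in probability, locally uniformly in time.

The process $\ell^a_i$ is nondecreasing and increases only when $x_{i+1}-x_i=O(1/a)$. By
Eq.~(\ref{eq:layer}), $\lambda_i$ differs from the bounded function
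$N\kappa\,\delta_{i,j}\mathbf 1_{\{\kappa y_i<1\}}$ by $O(\kappa^{-1/2})$ in the norm $\|\cdot\|_-$.
By Eq.~(\ref{eq:KV}), $\ell_i^a$ is thus within $O(\kappa^{-1/2})+o(1)$ of a process with Lipschitz
constant $c\kappa$, for every fixed $\kappa$. Hence $(x,B^a,\ell^a)$ is tight and its limit points are
continuous. Every limit point satisfies Eq.~(\ref{eq:sde}), stays in $\mathcal A$, and has the stated
support property for $\ell_i$. By uniform integrability, $B$ is a martingale for the filtration of
$(x,B,\ell)$. These properties define a semimartingale reflected Brownian motion.

It remains to check uniqueness in law. Consider a convex polyhedron with inward normals $n_i$ and
constant reflection vectors $d_i$. Dai and Williams \cite{DW} prove existence and uniqueness in law
under the following condition: for every set $I$ of faces with a common point, the matrix
$(n_i\cdot d_l)_{i,l\in I}$ and its transpose each map some positive vector to a positive vector. In
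our case
\begin{equation}
n_i=e_{i+1}-e_i,\qquad d_i=\tfrac12n_i+\tfrac N2(e_i+e_{i+1}).
\end{equation}
The matrix $n_i\cdot(e_l+e_{l+1})$ is antisymmetric. The set $I$ cannot contain all $c$ faces, so the
normals with $i\in I$ are independent. The symmetric part of $(n_i\cdot d_l)_{i,l\in I}$ is therefore
positive definite, and the condition follows from the theorem of the alternative.

Finally, the $cm$ releases that appear in Eq.~(\ref{eq:phases}) take $cm+O(L)$ cycles, and single
increments $\xi/L$ are uniformly small in probability. The phases (\ref{eq:phases}) thus have the same
limit as those of the chain. \hfill$\square$

\section{Flux fluctuations}\label{sec:fluct}

The cumulants $J_n$ involve the limit $t\to\infty$ at fixed $\Lambda$, so they are not determined by
Theorem~\ref{th:diff}. We first solve the eigenvalue problem of the limiting model. We then use its
eigenfunction as a test function for the bundle itself.

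\subsection{Exact solution of the limiting model}\label{sec:bethe}

Write $\nabla_i=\partial/\partial x_i+s$, with $\nabla_{c+1}=\nabla_1$.

\begin{lemma}\label{lem:bethe}
For small complex $s$ there is a function $g_s(x)$, analytic in $(s,x)$ and invariant under common
translations of the $x_i$, such that $g_0=1$ and
\begin{equation}\label{eq:bvp}
\frac12\sum_{i=1}^c\nabla_i^2g_s=E(s)\,g_s,\qquad
(\nabla_{i+1}-q\nabla_i)g_s=0\quad\text{on }\{x_i=x_{i+1}\},\quad 1\le i\le c .
\end{equation}
\end{lemma}

\emph{Proof.} Let $W$ solve Eq.~(\ref{eq:W}) for a small $\zeta\neq0$. The coefficients of
$\mathcal KW$ decay geometrically, so $W$ is analytic near the unit circle. We have
\begin{equation}
0=\oint d\,\Li_2\big(\zeta\phi e^{\mathcal KW}\big)=\oint W\,[\,c(1-v^{-1})\,dv+d(\mathcal KW)\,].
\end{equation}
The last term integrates to zero because the multiplier of $\mathcal K$ is even in $n$. Hence
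\begin{equation}\label{eq:mom}
W_{-1}=W_0=s .
\end{equation}

Define
\begin{equation}
Q(v)=v^c\exp\Big(-\sum_{n<0}\frac{W_nv^n}{1-q^{|n|}}\Big)\quad(|v|\ge1),\qquad
R(v)=\exp\Big(-\sum_{n>0}\frac{W_nv^n}{1-q^{n}}\Big)\quad(|v|\le1),
\end{equation}
and $Q^*(v)=q^cQ(v/q)$, which means $v^c$ if $q=0$. On the circle we have
\begin{equation}
Q^*(v)R(qv)=v^ce^{-\mathcal KW},\qquad e^{-s}Q(v)R(v)=e^{-W}Q^*(v)R(qv).
\end{equation}
Equation~(\ref{eq:W}) therefore reads
\begin{equation}\label{eq:QR}
e^{-s}Q(v)R(v)=Q^*(v)R(qv)-\zeta e^{c(v-1)} .
\end{equation}

If $q=0$, this continues $Q$ analytically to the unit disk. If $q\ne0$, it continues $Q$ to all
$v\ne0$, one annulus at a time. The maximum $\mathsf m(r)$ of $|Q|$ on $|v|=r\le1$ then satisfies
$\mathsf m(r)\le\beta\,\mathsf m(r/|q|)+C$, where
$\beta=|e^sq^c|\sup|R(qv)/R(v)|$ is less than one for small $\zeta$. So $Q$ is bounded near the
origin. In both cases $Q$ is a monic polynomial of degree $c$, with roots $v_1,\dots,v_c$ in the unit
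disk, and $Q^*(v)=\prod_l(v-qv_l)$.

The coefficients of $Q-v^c$ are $O(\zeta)$, and Eq.~(\ref{eq:QR}) gives
$(e^{-s}-q^c)Q(0)=-\zeta e^{-c}$. The roots are thus asymptotic to the $c$th roots of
$\zeta e^{-c}/(1-q^c)$. In particular they are distinct and nonzero.

Put $p_i=(1-q)cv_i$. Evaluating Eq.~(\ref{eq:QR}) at $v_i$ and at $qv_i$ gives
\begin{equation}
Q^*(v_i)R(qv_i)=\zeta e^{c(v_i-1)},\qquad e^{-s}Q(qv_i)R(qv_i)=-\zeta e^{c(qv_i-1)}.
\end{equation}
The ratio of these two relations is the Bethe equation
\begin{equation}\label{eq:BE}
e^{p_i}\prod_{l\ne i}(qp_i-p_l)=e^s\prod_{l\ne i}(p_i-qp_l).
\end{equation}
The expansion of $\ln Q$ at infinity gives $\sum_iv_i^n=nW_{-n}/(1-q^n)$. By Eq.~(\ref{eq:mom}) and
$(1-q)/(1+q)=N$, it follows that
\begin{equation}\label{eq:sums}
\sum_ip_i=cs,\qquad \frac12\sum_ip_i^2=Nc^2W_{-2}=E(s).
\end{equation}

Now consider the sum over permutations
\begin{equation}
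G(x)=\sum_{\sigma}\ \prod_{i<l}\frac{p_{\sigma(i)}-qp_{\sigma(l)}}{p_{\sigma(i)}-p_{\sigma(l)}}\
\exp\Big(\sum_ip_{\sigma(i)}x_i\Big).
\end{equation}
It satisfies $\frac12\Delta G=EG$. For $i<c$, the terms of $(\partial_{i+1}-q\partial_i)G$ cancel in
pairs on $\{x_i=x_{i+1}\}$, under the exchange of $\sigma(i)$ and $\sigma(i+1)$.
Equation~(\ref{eq:BE}) gives, term by term, $G(x_2,\dots,x_c,x_1+1)=e^sG(x)$. This transfers the
boundary condition to the last face.

The function $G$ is an antisymmetric entire function of the $p_i$ divided by their Vandermonde
determinant. It is therefore entire in the coefficients of $Q$, which are analytic in $\zeta$. At
$p=0$ it equals the constant $\prod_{i=1}^c(1-q^i)/(1-q)\neq0$, by the symmetrization identity
\cite[Ch.~III, (1.4)]{Mac}. We let $g_s$ be $e^{-s\sum_ix_i}G$ divided by this constant. It is
translation invariant by Eq.~(\ref{eq:sums}). \hfill$\square$

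\subsection{Cumulants of the bundle}

We now prove Eq.~(\ref{eq:Jn}) for the true bundle, with transit.

\emph{Step 1: fixed intensity.} Let $A(t)$ count the admitted particles. It differs from $M(t)$ by
the change in the content of the bundle, which is a bounded function of the state. On bounded
functions of the full state, consider the operators $F\mapsto\Ex[e^{\theta A(t)}F(\text{state at }t)]$.
They form a semigroup and are entire in $\theta$.

From any state the bundle is empty at time $a$ with probability at least $e^{-a}$. At $\theta=0$ and
$t=a$, the operator therefore has the simple eigenvalue one, and the rest of its spectrum lies in a
smaller disk. By analytic perturbation theory \cite{Kato}, for small $\theta$ the semigroup has a
simple leading eigenvalue $e^{t\psi(\theta)}$, with an eigenfunction $F_\theta$ uniformly close to one.
Moreover $\ln\Ex\,e^{\theta M(t)}=t\psi(\theta)+O_a(1)$ on a complex disk, whose radius may depend on
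$a$. Hence $J_n=\psi^{(n)}(0)$ for every initial state.

The strong Markov property at the end of a cycle gives
$F_\theta(Z)=\Ex_Z[e^{\theta\Delta A-\psi T}F_\theta(Z')]$ for small $\theta$. The integrability needed
here is provided by Eq.~(\ref{eq:tail}) below. We change variables according to
\begin{equation}\label{eq:change}
s=-N\theta,\qquad \psi=\frac{Nc\,\theta}{L}+\frac{N\epsilon}{L^3}.
\end{equation}
Let $\Phi(Z)=\sum_{i=j}^{j+c-1}(r_i-r_j)$, and define
\begin{equation}
D=\Phi(Z')-\Phi(Z)+cT-\frac LN\Delta A,\qquad w=e^{sD/L-N\epsilon T/L^3},\qquad
P_{s,\epsilon}g(Z)=\Ex_Z[w\,g(Z')].
\end{equation}
The eigenvalue equation becomes
\begin{equation}\label{eq:fixed}
P_{s,\epsilon}\big(e^{-s\Phi/L}F_\theta\big)=e^{-s\Phi/L}F_\theta .
\end{equation}
In a regular cycle, $\Delta A=Nk$ and the sum of the pending release times increases by
$kL+\sum_i\xi_i$. Thus $D=\sum_i\xi_i$ in that case.

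From now on $s$ and $\epsilon$ are independent complex parameters of modulus at most one.
Appendix~\ref{app:long} shows that irregular cycles contribute to $P_{s,\epsilon}$ and to $P$ operators
that are exponentially small in $a$, both in $L^2(\mu)$ and in the uniform norm.

\emph{Step 2: size of the perturbation.} Let $V=L^2(P_{s,\epsilon}-P)$. We claim that
\begin{equation}\label{eq:V}
|\langle f,Vg\rangle|\le C\,(|s|+|\epsilon|+a^{-1})\,\|f\|_+\|g\|_+ .
\end{equation}
In a regular cycle,
\begin{equation}
L^2(w-1)=sL\sum_i\xi_i+O\big((|s|+|\epsilon|)(1+\Gamma_{Nc})^2\big).
\end{equation}
The remainder is handled by the Cauchy--Schwarz inequality and the invariance of $\mu$. The main term
contributes
\begin{equation}
sL\,\Ex\Big[f(Z)\sum_i\xi_i\,\big(g(Z')-g(Z)\big)\Big]+sL\int fg\ \Ex_Z\sum_i\xi_i\ d\mu .
\end{equation}
The first part is at most $C|s|\,\|f\|\,L\mathcal D(g)^{1/2}$. The second is at most
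$C|s|\,\|f\|_+\|g\|_+$, by Eqs.~(\ref{eq:m1}) and (\ref{eq:trace}). This proves Eq.~(\ref{eq:V}).

\emph{Step 3: reduction to a scalar equation.} Put $H=L^2(1-P)$. We look for a function $f^\perp$ of
mean zero such that
\begin{equation}\label{eq:LM}
\langle f^\perp,Hg\rangle=\langle1+f^\perp,Vg\rangle\qquad\text{for all $g$ of mean zero.}
\end{equation}
By Eq.~(\ref{eq:poinc}), $H$ is coercive on functions of mean zero for the norm $\|\cdot\|_+$,
uniformly in $a$. The Lax--Milgram lemma bounds its inverse in terms of the coercivity constant
alone. By Eq.~(\ref{eq:V}), there is thus a $\delta>0$, independent of $a$, such that
Eq.~(\ref{eq:LM}) is solved by a convergent Neumann series when $|s|,|\epsilon|\le\delta$ and $a$ is
large. The solution is analytic in $(s,\epsilon)$ and satisfies $\|f^\perp\|_+\le C\delta$.

Let $f=1+f^\perp$ and $\Omega(s,\epsilon)=\langle f,V1\rangle$. Since $H1=0$ and
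$\langle1,Hg\rangle=0$, we obtain
\begin{equation}\label{eq:Omega}
L^2\langle f,(P_{s,\epsilon}-1)g\rangle=\Omega(s,\epsilon)\,\langle1,g\rangle
\qquad\text{for all }g\in L^2(\mu).
\end{equation}
Taking for $g$ the eigenfunction in Eq.~(\ref{eq:fixed}), we see that the pair (\ref{eq:change})
satisfies $\Omega(s,\epsilon)=0$ for all sufficiently small $\theta$.

\emph{Step 4: the Bethe function as a test function.} Now take $g=g_s(x)$, regarded as a function of
$Z$. In a regular cycle,
\begin{equation}
e^{sD/L}g(Z')=g+\frac1L\sum_i\xi_i\nabla_ig+\frac1{2L^2}\sum_{i,l}\xi_i\xi_l\nabla_i\nabla_lg
+O(|\xi|^3/L^3).
\end{equation}
Also $T\le2a$, and $T=u_j$ when $k=1$. Lemma~\ref{lem:two} then gives
\begin{equation}\label{eq:taylor}
L^2(P_{s,\epsilon}-1)g=\frac N2\nabla_j^2g-N\epsilon\,y_jg
+a\,[h_1(u_j)\nabla_j+h_2(u_j)\nabla_{j+1}]\,g+O(\rho).
\end{equation}
On the right we evaluate $g$ and its derivatives at the point whose gaps are exactly $y$. This changes
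the expression only by $O(\rho)$.

The boundary condition in Eq.~(\ref{eq:bvp}) gives $\nabla_{j+1}g=q\nabla_jg+O(u_j/a)$. The third term
of Eq.~(\ref{eq:taylor}) is therefore $a\,h(u_j)\nabla_jg+O(\rho)$, with $h=h_1+qh_2$. By
Eq.~(\ref{eq:h}) and the definition of $q$,
\begin{equation}
\int_0^\infty h(u)\,du=0 .
\end{equation}
Equations~(\ref{eq:layer}) and (\ref{eq:rho}) show that this term and all the errors contribute
$O(a^{-1/2})$ when paired with $f$.

In the first two terms of Eq.~(\ref{eq:taylor}) we replace $f$ by $\tilde f$, at a cost $O(1/a)$, and
average over the pointer. Using $\sum_jy_j=1$ and Eq.~(\ref{eq:bvp}), we find
\begin{equation}\label{eq:final}
\Omega(s,\epsilon)=\frac Nc\,[E(s)-\epsilon]\,\frac{\langle f,g_s\rangle}{\langle1,g_s\rangle}+O(a^{-1/2}),
\end{equation}
uniformly for $|s|,|\epsilon|\le\delta$.

Decrease $\delta$ so that the ratio in Eq.~(\ref{eq:final}) is within $1/2$ of one. Then choose
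$\delta'\le\delta$ so that $|E(s)|\le\delta/2$ for $|s|\le\delta'$. By Rouch\'e's theorem, for large $a$
and $|s|\le\delta'$ the function $\Omega(s,\cdot)$ has exactly one zero $\epsilon_a(s)$ in
$|\epsilon|<\delta$. This zero is analytic in $s$, and Eq.~(\ref{eq:final}) gives
$\epsilon_a(s)=E(s)+O(a^{-1/2})$. By Step 3,
\begin{equation}
\psi(\theta)=\frac{Nc\,\theta}{L}+\frac{N}{L^3}\,\epsilon_a(-N\theta)
\end{equation}
near $\theta=0$. Since $\delta'$ does not depend on $a$, Cauchy's formula gives
$\epsilon_a^{(n)}(0)=E^{(n)}(0)+O(a^{-1/2})$. Multiplying $\psi$ by $\Lambda$ to restore the unit of
time, we obtain Eq.~(\ref{eq:Jn}).

\subsection{Mean and variance}

The Fourier coefficients of $\phi$ are $\phi_n=e^{-c}c^{c+n}/(c+n)!$, and they vanish for $n<-c$. They
satisfy
\begin{equation}
c^2\phi_{-n-2}=(c-n)(c-n-1)\,\phi_{-n},\qquad
\frac{\phi_n\phi_{-n}}{\phi_0^2}=\frac{(c!)^2}{(c+n)!\,(c-n)!}\equiv\beta_n .
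\end{equation}
Equation~(\ref{eq:W}) gives $W=\zeta\phi+\frac12\zeta^2\phi\,(1+2\mathcal K)\phi+O(\zeta^3)$. The
multiplier of $1+2\mathcal K$ is $\gamma_n=(1+q^{|n|})/(1-q^{|n|})$, with $\gamma_0=1$. Hence
\begin{equation}
E-Nc(c-1)s=\frac{N\zeta^2}2\sum_{n=-c}^{c}\gamma_n\phi_n\phi_{-n}\,[\,n^2-(2c-1)n\,]+O(\zeta^3).
\end{equation}
The terms that are odd in $n$ cancel, and $s=\zeta\phi_0+O(\zeta^2)$. Therefore $E'(0)=Nc(c-1)$ and
$E''(0)=2N\sum_{n=1}^cn^2\gamma_n\beta_n$. This gives $K_1$ and $K_2$, and completes the proof of
Theorem~\ref{th:cum}. \hfill$\square$

\section{Dependence on the size of the bundle}\label{sec:large}

\subsection{Large bundles}

We prove Theorem~\ref{th:kpz}. For part (a), fix $N$ and put $v=e^{iz/\sqrt c}$ with
$|z|\le\pi\sqrt c$. Then $\phi\to e^{-z^2/2}$ and $|W|\le|\phi|\le e^{-2z^2/\pi^2}$. The mean of $|W|$
on the circle is thus $O(c^{-1/2})$, so $\mathcal KW\to0$ uniformly. It follows that
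$W\to-\ln(1-\zeta e^{-z^2/2})$.

By Eq.~(\ref{eq:mom}), $W_{-2}-W_0$ is the mean of $(v-1)^2W$ on the circle. Dominated convergence now
gives
\begin{equation}
\sqrt{2\pi c}\;s\to\Li_{3/2}(\zeta),\qquad
\frac{\sqrt{2\pi}}{N\sqrt c}\,(E-Nc^2s)\to-\Li_{5/2}(\zeta),
\end{equation}
locally uniformly for $|\zeta|<\zeta_0$. The first limit has derivative one at the origin, so the
inverse functions converge on a fixed disk. The second expression, as a function of
$-\sqrt{2\pi c}\,s$, therefore converges to $\mathsf G$ together with all its derivatives at the
origin. This is Eq.~(\ref{eq:DL}).

For part (b), write $|q|=e^{-2\eta}$, so that $\eta=\mathrm{artanh}(1/N)\ge1/N$. Since $q\le0$,
\begin{equation}
\gamma_n=\coth(n\eta)\quad(n\text{ even}),\qquad \gamma_n=\tanh(n\eta)\quad(n\text{ odd}),
\end{equation}
and in both cases $|\gamma_n-1|\le N/n$. Moreover $\beta_n\le e^{-n^2/(2c)}$, and $\beta_n\to e^{-z^2}$
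when $n/\sqrt c\to z$. Equation~(\ref{eq:K2}) is thus a dominated Riemann sum.

If $\nu=0$, we may replace $\gamma_n$ by one. If $0<\nu<\infty$, the even and odd terms combine through
$\frac12(\coth+\tanh)(z/\nu)=\coth(2z/\nu)$. If $\nu=\infty$, we use $\gamma_n=1/(n\eta)+O(1)$ for even
$n$ and $\gamma_n=O(1)$ for odd $n$, with absolute constants, together with
$\sum_{n\text{ even}}n\beta_n\sim c/4$. These are the three cases of Eq.~(\ref{eq:cross}).
\hfill$\square$

\subsection{Coupled versus uncoupled channels}

Reference~\cite{BPTV} compares the flux of the bundle with that of $c$ independent channels, each fed
at the intensity $\lambda=\Lambda/c$. We can now compare their noise as well.

Up to exponentially rare transits, an independent channel delivers $N$ particles per renewal cycle,
and the cycle has mean $\tau_b+N/\lambda$ and variance $N/\lambda^2$. The total variance per unit time
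is therefore asymptotic to $N^3c^3/(\Lambda^2\tau_b^3)$. At high intensity the ratio of the coupled to
the uncoupled variance tends to $K_2/(N^3c^3)$.

For two channels Eq.~(\ref{eq:K2}) gives $K_2=\frac23N^3(N^2+3)$, and the ratio is $(N^2+3)/12$.
Coupling thus reduces the noise for $N\le2$ and increases it for $N\ge4$. In a large bundle of fixed
capacity the ratio behaves as $\frac{\sqrt\pi}2Nc^{-3/2}$, so that coupling makes the output much more
regular.

\section{Discussion}\label{sec:disc}

At high intensity, a bundle of any capacity reduces to an integrable system of Brownian particles.
The phases of the releases move appreciably only over times of order $\Lambda^2\tau_b^3$. This is
consistent with the slow, oscillating relaxation found for $N=1$, $N_c=2$ in Ref.~\cite{BPTV}, and it
shows that slow kinetics is a general feature of the jammed state. The capacity enters the collision
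rule because two open channels delay each other while they share the stream. The resulting asymmetry
is $N$ times the largest value that an exclusion process can have.

The limiting flux $NN_c/\tau_b$ depends only on the total capacity, whereas the fluctuations
distinguish between $N$ and $N_c$. The coefficient $K_2$ has the KPZ scaling $N_c^{3/2}$ when
$N\ll\sqrt{N_c}$, and it is linear in $N_c$ when $N\gg\sqrt{N_c}\gg1$. The function that connects the
two regimes has the form found by Derrida and Mallick \cite{DM} for \emph{weak} asymmetry, $q\to1$.
Here it arises at the opposite end of the range, $q\to-1$.

Our error bounds are not uniform in $N_c$. We have therefore not shown that KPZ statistics hold when
$N_c\to\infty$ at a fixed intensity per channel, and the results do not locate the abrupt onset of
jamming seen in the simulations of Ref.~\cite{BPTV}. It would also be of interest to extract the
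relaxation rates from the other solutions of Eq.~(\ref{eq:BE}).

\appendix

\section{Regularity of functions of finite energy}\label{app:reg}

We prove Lemma~\ref{lem:reg}. The idea is that reference chains started from neighboring states can
be brought to the same state in a bounded number of cycles.

Fix a vector of gaps $u$, and let $\hat r_i$ be a sequence with $\hat r_{i+1}-\hat r_i=u_i$ for all $i$,
so that $\hat r_{i+c}=\hat r_i+a$. Choose $l$ with $2c\le l<3c$ and $u_l\ge a/c$. Consider any state
$Z^\circ$ with pointer $j'\in\{1,\dots,c\}$ and gaps $u'$ such that $|u'-u|_1\le1$. We may place its
pending releases so that $|r_i-\hat r_i|\le1$ for $j'\le i<j'+c$.

Restrict attention to the event that, until the blockage $b_l$, every admitted particle goes to the
channel that has been open longest. Each of these fewer than $3cN$ choices has conditional
probability at least $1/c$. On this event the channels fill one after another. The vector
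$(b_{j'},\dots,b_l)$ therefore has a law that dominates the density
\begin{equation}\label{eq:dens}
c^{-3cN}\prod_{i=j'}^{l}\omega\big(b_i-\max(b_{i-1},r_i)\big),\qquad
\omega(t)=\frac{t^{N-1}e^{-t}}{(N-1)!}\,\mathbf 1_{\{t>0\}},
\end{equation}
where $b_{j'-1}=-\infty$ and $r_{i+c}=b_i+a$.

On the box $b_i\in\hat r_i+3i+[0,1]$, every argument of $\omega$ lies in $[2,9c]$. The density
(\ref{eq:dens}) is thus bounded below there by a constant $\delta_0>0$. On this box we also have
$r_{l+1}\ge\hat r_l+a/c>b_l$ for large $a$, so the bundle closes at $b_l$. The next state is reached
within $3c$ cycles of the start, and it is determined by $b_{l-c+1},\dots,b_l$. Let $\nu_u$ be its law
when these times are uniform in the box. This probability measure depends only on $u$, and
\begin{equation}
\sum_{n=1}^{3c}P^n(Z^\circ,\cdot)\ge\delta_0\,\nu_u .
\end{equation}

Put $\Theta(Z)=\sum_{n=1}^{3c}\Ex_Z|f(Z_n)-f(Z)|^2$. By stationarity, $\int\Theta\,d\mu\le C\mathcal D(f)$.
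We now write states in terms of $u$ rather than $y$. Comparing both values of $f$ with the values
taken under $\nu_u$, we obtain
\begin{equation}\label{eq:pair}
|f(u,j)-f(u',j')|^2\le C\,[\Theta(u,j)+\Theta(u',j')]
\end{equation}
for all $j,j'$ and $|u-u'|_1\le1$.

Let $\vartheta(u,u')$ be proportional to $(1-|u-u'|_1)_+$, normalized to have integral one over
$u'\in a\Sigma$. The normalizing integral is bounded below, uniformly in $u$ and in large $a$. Hence
$\vartheta$ and $\nabla_u\vartheta$ are bounded, and $\int\nabla_u\vartheta\,du'=0$. The function
$\tilde f(u)=\int\vartheta(u,u')f(u',1)\,du'$ therefore satisfies
\begin{equation}
|\tilde f(u)-f(u,j)|^2+|\nabla_u\tilde f(u)|^2\le C\int_{|u'-u|_1\le1}|f(u',1)-f(u,j)|^2\,du' .
\end{equation}
By Eq.~(\ref{eq:pair}), the mean of the right-hand side under $\mu$ is at most $C\mathcal D(f)$. Since
$\nabla_y=a\nabla_u$, the lemma follows. \hfill$\square$

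\section{Irregular cycles}\label{app:long}

The following applies to both the true and the reference bundle. In a time window of length
$\tau\le a$, a channel admits at most $N$ particles. Indeed, none of them can complete a transit
within the window, and a blockage that begins in the window lasts until its end. If the bundle stays
open throughout the window, there have thus been at most $Nc$ arrivals. Consequently, for large $a$
and all integers $m\ge1$,
\begin{equation}\label{eq:tail}
\mathbb P_Z(T_o\ge m\tau)\le e^{-m\tau/2},\qquad \Delta A\le Nc\,(1+T_o/\tau).
\end{equation}
On the event $\mathcal B_m=\{m\tau\le T_o<(m+1)\tau\}$ we then have $|w|\le e^{Cm}$. Summing over $m$
gives the bound in the uniform norm.

For the $L^2$ bound, let $Z$ have the law $\mu$, and number its pending releases
$0=r_1<\dots<r_c$. On $\mathcal B_m$, the releases that are pending at the end of the cycle are
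\begin{equation}
r_{k+1},\dots,r_c,\ t_1+a,\dots,t_k+a
\end{equation}
for some $1\le k\le c$ and some arrival times $t_1<\dots<t_k$ in $[0,(m+1)\tau]$. We bound $|g(Z')|^2$
by the sum over all $k$, all such $k$-tuples of arrivals that give an admissible state, and all values
of the pointer. The mean of a sum over tuples of Poisson points is the corresponding Lebesgue
integral.

The variables $r_2,\dots,r_k$ no longer appear, and they give a factor at most $a^{k-1}$. The remaining
$c$ variables are equivalent to the new gaps and one translation, whose range is at most $(m+2)a$.
Hence
\begin{equation}
\Ex\big[\,|g(Z')|^2;\ \mathcal B_m\big]\le Cm\,a^c\,\|g\|^2 .
\end{equation}
The Cauchy--Schwarz inequality and Eq.~(\ref{eq:tail}) now give
\begin{equation}
\big|\Ex[f(Z)\,w\,g(Z');\ \mathcal B_m]\big|\le C\,(ma^c)^{1/2}\,e^{Cm-m\tau/4}\,\|f\|\,\|g\| .
\end{equation}
The sum over $m\ge1$ is exponentially small in $a$. It converges uniformly in $(s,\epsilon)$, which also
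shows that $P_{s,\epsilon}$ is an analytic family of bounded operators on $L^2(\mu)$.

\end{document}
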